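\documentclass[a4paper,10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\mc}{\mathcal}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Armed Bandits with Channel Oracles:\\ Sharp Bounds and a Speedup of $\pi^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buchholz, K\"ubler and Sch\"olkopf studied best arm identification when the arms can be queried in superposition but the rewards are redrawn at every query. They proved a lower bound of the classical order $H=\sum_i\Delta_i^{-2}$, for mean rewards away from $0$ and $1$ and with a constant that stays bounded as the error probability $\delta$ tends to zero. Here we show that on every instance the expected number of queries is at least $H_Q\log\frac1{4\delta(1-\delta)}$, where $H_Q\ge p_*(1-p_*)H/(2\pi)$ is explicit and $p_*$ is the best mean. We then give an algorithm that attains this bound, including its constant, for small $\delta$ and many arms. In that regime superposition queries save a factor over classical sampling which tends to $\pi^2$ as the gaps shrink. We also prove the lower bound $\Omega(H)$ for rewards that are known up to a permutation, which had been left open.
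\end{abstract}

\section{Introduction}

The quadratic speedup of Grover's algorithm \cite{grover} relies on an oracle that acts in the same way at every call. Regev and Schiff \cite{RS} showed that the speedup is lost when each call fails with constant probability, and Rosmanis \cite{rosmanis} proved the same for dephasing noise. Agarwal, Rao and Song \cite{ARS} recently extended these bounded-error lower bounds to general Boolean functions.

Multi-armed bandits give rise to random oracles even on perfect hardware. In best arm identification one samples from $N$ reward distributions and must name the one with the largest mean, with error probability at most $\delta$. Classically the cost is governed by $H\log(1/\delta)$, where $H$ is the sum of the inverse squared gaps \cite{EMM,MT}, and the exact constant for $\delta\to0$ is known \cite{GK}. Unitary access to the arms and to their randomness reduces $H$ to $\sqrt H$, up to logarithms \cite{WYLC}. Buchholz, K\"ubler and Sch\"olkopf \cite{BKS} introduced the \emph{one-time} or \emph{channel} oracle, which accepts a superposition of arms but draws new classical rewards at each call. Their main theorem states that $c(\delta,\eta)H$ calls are needed when the means lie in $[\eta,1-\eta]$. To our knowledge this is still the best bound for this oracle.

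Their constant is at most $\eta^2/400$, however small $\delta$ is. The theorem therefore does not exclude large speedups at high confidence or for rare rewards, and it does not say whether superpositions help at all. In this work we answer these questions. We prove a lower bound on the expected number of calls that holds instance by instance, grows like $\log(1/\delta)$, and involves no $\eta$. It has the form of the classical bound, with the Kullback--Leibler divergence replaced by a new explicit divergence. A matching algorithm shows that this divergence is exactly the right one when there are many arms. For small gaps it is $\pi^2$ times the Kullback--Leibler divergence.

The factor $\log(1/\delta)$ cannot be obtained from the finitely many hard instances of \cite{BKS}, as we show. It comes from an interval of alternatives. The same phenomenon occurs for unitary reward oracles, where Liu, Li and Lui \cite{LLL} obtained the logarithm from a Remez inequality for trigonometric polynomials; see also \cite{MdW}. In their model the number of calls to an arm bounds the degree of a polynomial. In ours every call may touch every arm with a small amplitude, so we use bounded holomorphic functions instead.

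Section~\ref{sec:setting} describes the model and states the results. Section~\ref{sec:overview} presents the ingredients of the proofs and derives the lower bounds from them. The remaining proofs are in the appendices.

\section{Setting and Main Results}\label{sec:setting}

\subsection{Classical bandits}

There are $N\ge2$ arms with Bernoulli rewards and mean reward vector $\pp\in[0,1]^N$. If $\pp$ has a unique best arm $i^*=i^*(\pp)$, we write
\[
p_*=p_{i^*},\qquad \Delta_i=p_*-p_i,\qquad H(\pp)=\sum_{i\ne i^*}\Delta_i^{-2}.
\]
The vector obtained from $\pp$ by setting entry $i$ to $x$ is denoted by $\pp^{i\to x}$. Logarithms are natural, $\logit x=\log\frac{x}{1-x}$, and $\kl$ is the Kullback--Leibler divergence of Bernoulli distributions.

An algorithm makes a random number $\tau$ of queries. It is \emph{$\delta$-correct at $\pp$} if it stops and outputs $i^*(\pp)$ with probability at least $1-\delta$. It is \emph{$\delta$-correct} if this holds at every $\pp$ with a unique best arm. Let $T_{\rm cl}(\pp)$ be the infimum of $\limsup_{\delta\to0}\E_\pp\tau/\log(1/\delta)$ over all families of $\delta$-correct classical algorithms. Garivier and Kaufmann \cite{GK} proved that for $\pp\in(0,1)^N$
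\begin{equation}\label{eq:GK}
T_{\rm cl}(\pp)^{-1}=\sup_{w}\ \min_{i\ne i^*}\ \min_{p_i\le x\le p_*}\big(w_{i^*}\kl(p_*,x)+w_i\kl(p_i,x)\big),
\end{equation}
where $w$ ranges over probability vectors. For comparison with our results we record two consequences:
\begin{equation}\label{eq:classical}
T_{\rm cl}(\pp)\le 8p_*H(\pp),\qquad\quad
\lim_{N\to\infty}\frac{T_{\rm cl}(q,p,\dots,p)}{N}=\frac1{\kl(p,q)}\quad(0<p<q<1).
\end{equation}
For the first, use $\kl(x,x')\ge(x-x')^2/(2\max(x,x'))$ with $w_i\propto\Delta_i^{-2}$ and $w_{i^*}=\max_{i\neq i^*}w_i$. For the second, take $x=q$ for the lower bound, and $w_{i^*}=N^{-1/2}$ with equal remaining weights for the upper bound.

\subsection{Quantum bandits}

For $X\in\{0,1\}^N$ let $O_X\ket i\ket c=\ket i\ket{c\oplus X_i}$. The channel oracle of \cite{BKS} is
\begin{equation}\label{eq:oracle}
\mc E^\pp(\rho)=\E\big[O_X\rho\, O_X^\dagger\big],\qquad X_i\sim\mathrm{Ber}(p_i)\text{ independent}.
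\end{equation}
Every call uses a new $X$. Between calls the algorithm may enlarge its finite-dimensional work space, apply arbitrary quantum operations, and decide from measurement outcomes whether to stop. A call on $\ket i\ket0$ is a classical pull of arm $i$. We define $T_{\rm qu}(\pp)$ like $T_{\rm cl}(\pp)$, with $\tau$ counting calls to \eqref{eq:oracle}.

The main theorem of \cite{BKS} (Theorem~6 there, made precise in Theorem~10) concerns algorithms with a fixed number $T$ of calls. It says that an algorithm which is $\delta$-correct at $\pp$ and at all $\pp^{i\to q}$, where $q=p_*+\min_{i\ne i^*}\Delta_i$ and all means lie in $[\eta,1-\eta]$, needs
\begin{equation}\label{eq:BKS}
T\ge c(\delta,\eta)\sum_{i\ne i^*}(q-p_i)^{-2},\qquad
c(\delta,\eta)=\Big(\frac{\eta\,(1-2\sqrt{\delta(1-\delta)})}{20}\Big)^2 .
\end{equation}
The constant is stated for small gaps and is smaller otherwise.

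\subsection{Main results}

Define two increasing bijections of $[0,\infty)$ and their composition by
\begin{equation}\label{eq:GIL}
G(a)=\frac2\pi\int_0^a\frac{\arctan t}{t}\,dt,\qquad I(a)=\int_0^a\arctan t\,dt,\qquad L=I\circ G^{-1}.
\end{equation}
For $0<p<q<1$ our divergence is
\begin{equation}\label{eq:D}
D(p,q)=4p(1-p)\,L(\logit q-\logit p).
\end{equation}
It extends continuously to $p=0$ by $D(0,q)=2\pi q/(1-q)$. Lemma~\ref{le:D} in Appendix~\ref{app:aux} proves this, together with
\begin{equation}\label{eq:Dprop}
D(p,q)\le2\pi\,\frac{(q-p)^2}{q(1-q)},\qquad\quad \lim_{q\downarrow p}\frac{D(p,q)}{\kl(p,q)}=\pi^2\quad(0<p<1).
\end{equation}
The complexity of an instance with $p_*<1$ is
\[
H_Q(\pp)=\sum_{i\ne i^*}\frac1{D(p_i,p_*)} .
\]

\begin{theorem}\label{th:lower}
Let $0<\delta<1/2$, and let $\pp\in[0,1)^N$ have a unique best arm. Consider an algorithm for the oracle \eqref{eq:oracle} that is $\delta$-correct at $\pp$.
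\begin{enumerate}
\item[(a)] If it is $\delta$-correct at $\pp^{i\to x}$ for all $i\ne i^*$ and $p_*<x<1$, then
\[
\E_\pp\tau\ \ge\ H_Q(\pp)\log\frac1{4\delta(1-\delta)}\ \ge\ \frac{p_*(1-p_*)}{2\pi}\,H(\pp)\log\frac1{4\delta(1-\delta)} .
\]
\item[(b)] If this is assumed only for $p_*<x\le(1+p_*)/2$, then
$\E_\pp\tau\ge\frac{p_*(1-p_*)}{16}H(\pp)\log\frac1{4\delta(1-\delta)}$.
\end{enumerate}
\end{theorem}

Part (b) covers algorithms that are correct only on $[\eta,1-\eta]^N$, at every $\pp\in[\eta,1-2\eta]^N$. The next theorem shows that $H_Q$ cannot be improved. Let $\mc P_{N,\eta}$ be the set of $\pp\in[\eta,1-\eta]^N$ with $\Delta_i\ge\eta$ for all $i\ne i^*$.

\begin{theorem}\label{th:upper}
For all $\eta,\eps>0$ there is $N_0$ with the following property. For every $N\ge N_0$ there is a family of algorithms for the oracle \eqref{eq:oracle}, $\delta$-correct on all of $[0,1]^N$, such that
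\[
\limsup_{\delta\to0}\frac{\E_\pp\tau}{\log(1/\delta)}\le(1+\eps)H_Q(\pp)\qquad\text{for every }\pp\in\mc P_{N,\eta}.
\]
In particular $H_Q\le T_{\rm qu}\le(1+\eps)H_Q$ on $\mc P_{N,\eta}$.
\end{theorem}

We also obtain bounds when only finitely many reward vectors are possible.

\begin{theorem}\label{th:known}
Let $0<\delta<1/2$, and let $\pp\in[0,1)^N$ have a unique best arm.
\begin{enumerate}
\item[(a)] Let $p_*<q<1$. An algorithm that is $\delta$-correct at $\pp$ and at $\pp^{i\to q}$ for all $i\neq i^*$ satisfies
\[
\E_\pp\tau\ge\tfrac14(1-2\delta)^2\,q(1-q)\sum_{i\ne i^*}(q-p_i)^{-2}.
\]
\item[(b)] If an algorithm is $\delta$-correct at every permutation of $\pp$, then its expected number of calls on a uniformly random permutation is at least $\frac1{16}(1-2\delta)^2p_*(1-p_*)H(\pp)$.
\end{enumerate}
\end{theorem}

Part (a) implies \eqref{eq:BKS}, with a constant of order $\eta$ in place of $\eta^2$. Part (b) is the quantum counterpart of a classical bound from \cite{ABM}, and was proposed as future work in \cite[Section~3]{BKS}. For $\pp=(q,0,\dots,0)$ it gives the order $N(1-q)/q$ of \cite{RS}. No factor $\log(1/\delta)$ can be inserted in part (a):

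\begin{proposition}\label{prop:finite}
Fix $0<p<p_*<q<1$ and $\eps>0$, and let $\pp=(p_*,p,\dots,p)$. For large $N$ there are algorithms that are $\delta$-correct at $\pp$ and at all $\pp^{i\to q}$ and satisfy $\limsup_{\delta\to0}\E_\pp\tau/\log(1/\delta)\le\eps N$.
\end{proposition}

\subsection{Comparison of settings}

By \eqref{eq:classical} and Theorem~\ref{th:lower}, for every $N$ and every $\pp\in(0,1)^N$ with a unique best arm,
\[
1\le\frac{T_{\rm cl}(\pp)}{T_{\rm qu}(\pp)}\le\frac{16\pi}{1-p_*}.
\]
Thus neither high confidence nor rare rewards produce more than a constant speedup. For many arms, Theorem~\ref{th:upper} identifies the constant:
\[
\lim_{N\to\infty}\frac{T_{\rm cl}(q,p,\dots,p)}{T_{\rm qu}(q,p,\dots,p)}=\frac{D(p,q)}{\kl(p,q)} .
\]
Table~\ref{tab} lists three regimes, computed from Lemma~\ref{le:D}. The last row shows that some dependence on $1-p_*$ is unavoidable.

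\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
Regime & Classical, $1/\kl(p,q)$ & Channel oracle, $1/D(p,q)$ & Speedup\\ \hline\hline
$\Delta=q-p\to0$ & $2p(1-p)/\Delta^2$ & $2p(1-p)/(\pi\Delta)^2$ & $\pi^2$\\ \hline
$p\ll q\ll1$ & $1/q$ & $1/(2\pi q)$ & $2\pi$\\ \hline
$q\to1$, $p$ fixed & $1/\big((1-p)\log\frac1{1-q}\big)$ & $(1-q)/\big(2\pi(1-p)^2\big)$ & unbounded\\ \hline
\end{tabular}
\caption{Optimal number of queries per arm and per unit of $\log(1/\delta)$ for the rewards $(q,p,\dots,p)$, to leading order. The limit $\delta\to0$ is taken first and $N\to\infty$ second.}
\label{tab}
\end{table}

\section{Proof techniques and overview}\label{sec:overview}

We begin with notation. Let $\Pi_i=\ket i\bra i\otimes\ket-\bra-$, where $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. The oracle \eqref{eq:oracle} is the composition of the commuting channels $\mc F_i^{p_i}$, where
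\[
\mc F_i^x(\rho)=(1-x)\rho+x(\id-2\Pi_i)\rho(\id-2\Pi_i).
\]
With $m_x=1-2x$ and $u_x=2\sqrt{x(1-x)}$, the channel $\mc F_i^x$ has the Kraus operators $\id-\Pi_i+m_x\Pi_i$ and $u_x\Pi_i$. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity.

A \emph{circuit} applies unitaries and $T$ oracle calls to a pure state. If $\rho_t$ is its state just before call $t$ under the rewards $\pp$, the \emph{weight} of arm $i$ is
\[
W_i=\sum_{t=1}^T\tr(\Pi_i\rho_t).
\]
An algorithm that is cut off after $T$ calls becomes a circuit by deferring its measurements. In branches where it has already stopped, we hand the oracle the state $\ket1\ket+$, which every $\Pi_i$ annihilates. Then
\begin{equation}\label{eq:weights}
\sum_iW_i\le\sum_{t=1}^T\mathbb P_\pp(\tau\ge t)\le\E_\pp\tau .
\end{equation}
As in \cite{BKS}, the task is to bound the fidelity between final states in terms of the weight under $\pp$ alone. In the next two subsections we fix a circuit and an arm $i$. We write $\Pi=\Pi_i$, $W=W_i$ and $p=p_i$, and we let $\rho(x)$ be the final state under $\pp^{i\to x}$.

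\subsection{Damped purifications}

For $m,u\in\C$ consider the operator
\[
V(m,u)=(\id-\Pi+m\Pi)\otimes\ket0+u\,\Pi\otimes\ket1,
\]
which appends an environment qubit. In every call, replace $\mc F_i$ by $V(m,u)$, followed by a fixed isometric dilation of the channels of the other arms. Let $\psi_t(m,u)$ be the resulting vector before call $t$, and $\Psi(m,u)$ the final vector. Both are polynomials in $(m,u)$. Since $V(m,u)^\dagger V(m',u')=\id-(1-\bar mm'-\bar uu')\Pi$, a telescoping sum gives
\begin{equation}\label{eq:identity}
1-\langle\Psi(m,u),\Psi(m',u')\rangle=(1-\bar mm'-\bar uu')\sum_{t=1}^T\langle\psi_t(m,u),\Pi\,\psi_t(m',u')\rangle .
\end{equation}
In particular $\|\Psi(m,u)\|\le1$ whenever $|m|^2+|u|^2\le1$. For $|s|=1$ the vector $\Psi(m_x,su_x)$ purifies $\rho(x)$. Uhlmann's theorem and the maximum principle in $s$ therefore give
\begin{equation}\label{eq:uhlmann}
|\langle\Psi(m_p,u_p),\Psi(m_x,su_x)\rangle|^2\le F(\rho(p),\rho(x))\qquad\text{for }|s|\le1 .
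\end{equation}
When all other means are zero, the choice $p=s=0$ gives the subnormalized vectors of Regev and Schiff \cite{RS}, which are also used in \cite{ARS}. Partial damping extends their argument to all means. It replaces the coupling construction of \cite{BKS}.

\begin{lemma}\label{le:twopoint}
For $p\in[0,1]$ and $q\in(0,1)$ we have $\displaystyle 1-F(\rho(p),\rho(q))\le4W\frac{(q-p)^2}{q(1-q)}$.
\end{lemma}

\begin{proof}
Assume $p\ne q$, and put $c=1-m_pm_q>0$ and $s=u_pu_q/c$. Then $c^2(1-s^2)=(m_p-m_q)^2=4(q-p)^2$, so $0\le s<1$. Let
\[
\Psi'=\Psi(m_q,su_q),\qquad W'=\sum_t\|\Pi\psi_t(m_q,su_q)\|^2,\qquad b=|\langle\Psi(m_p,u_p),\Psi'\rangle| .
\]
Two applications of \eqref{eq:identity}, the first combined with Cauchy--Schwarz, give
\[
1-b\le c(1-s^2)\sqrt{WW'},\qquad u_q^2(1-s^2)W'=1-\|\Psi'\|^2\le1-b^2 .
\]
Hence $(1-b)^2\le W\frac{(q-p)^2}{q(1-q)}(1-b^2)$. Multiplying by $(1+b)^2\le4$ yields $1-b^2\le4W\frac{(q-p)^2}{q(1-q)}$. Finally $b^2\le F(\rho(p),\rho(q))$ by \eqref{eq:uhlmann}.
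\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:known}]
Fix $\delta'\in(\delta,1/2)$. Choose $T$ so large that under $\pp$ the algorithm outputs $i^*$ within $T$ calls with probability at least $1-\delta'$, and pass to the circuit. Recall that $F\le1-\beta^2$ if the probabilities of some event differ by $\beta$.

(a) Under $\pp^{i\to q}$ the same event has probability at most $\delta$, so $1-F(\rho(p_i),\rho(q))\ge(1-2\delta')^2$. Apply Lemma~\ref{le:twopoint}, sum over $i\ne i^*$ using \eqref{eq:weights}, and let $\delta'\downarrow\delta$.

(b) Before choosing $T$, symmetrize the algorithm by relabelling the arms uniformly at random, as is usual for classical bandits (see, e.g., \cite{SJR}). The new algorithm is $\delta$-correct at $\pp$, and its expected cost there is the average in question. Under $\pp^{i\to p_*}$ it outputs $i$ and $i^*$ with equal probability, so it outputs $i^*$ with probability at most $1/2$. Thus $1-F(\rho(p_i),\rho(p_*))\ge(1/2-\delta')^2$, and we conclude as in (a).
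\end{proof}

\subsection{Complex rewards and optimal fidelity bounds}

The fidelity with a single alternative can vanish at finite weight. The next result shows that it cannot be small for a whole interval of alternatives.

\begin{proposition}\label{prop:fidelity}
For $0\le p<q<1$,
\begin{align}
\sup_{q<x<1}F(\rho(p),\rho(x))&\ge\exp\big(-W D(p,q)\big),\label{eq:fida}\\
\sup_{q<x\le(1+q)/2}F(\rho(p),\rho(x))&\ge\exp\Big(-16\,W\frac{(q-p)^2}{q(1-q)}\Big).\label{eq:fidb}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:fidelity}. We let $\theta=\logit x$ become complex. The operator $V(m_x,su_x)$ is then a contraction if $|s|^2\le\cos(\Im\theta)$. Choosing $\theta$ and $s$ as holomorphic functions on a half-plane turns the overlap in \eqref{eq:uhlmann} into a holomorphic function bounded by $1$. It equals $1$ at a boundary point that corresponds to $p$, and it is small on a part of the boundary that corresponds to the alternatives. Its derivative at the first point must then be large. By \eqref{eq:identity}, this derivative is a multiple of $W$.

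\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $\delta'$ and $T$ as in the previous proof. For $i\neq i^*$ and every admissible $x$ we have $F(\rho(p_i),\rho(x))\le1-(1-2\delta')^2=4\delta'(1-\delta')$. By \eqref{eq:fida}, $W_iD(p_i,p_*)\ge\log\frac1{4\delta'(1-\delta')}$. Divide by $D(p_i,p_*)$, sum using \eqref{eq:weights}, and let $\delta'\downarrow\delta$. With \eqref{eq:Dprop} this proves (a). Part (b) follows in the same way from \eqref{eq:fidb}.
\end{proof}

\subsection{Loss channels and the matching algorithm}

The operator $V(m_x,u_x)$ suggests a picture in which a particle sent to an arm is lost with probability $u_x^2$ and otherwise has its amplitude multiplied by $m_x$. Accordingly, let $\mc L_x$ be the channel from $\ell^2(\mathbb N_0)$ to $\ell^2(\mathbb N_0^2)$ with Kraus operators
\begin{equation}\label{eq:loss}
K_k=\sum_{j\ge0}\binom{j+k}{k}^{1/2}m_x^{\,j}\,u_x^{\,k}\,\ket{k,j}\bra{j+k},\qquad k=0,1,\dots
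\end{equation}
This is a bosonic loss channel that reports the number $k$ of lost particles. The mean particle number of a state $\alpha$ is $\bar r(\alpha)=\sum_rr\bra r\alpha\ket r$. We say that $\alpha$ has \emph{cutoff} $d$ if it is supported on $r\le d$. The output is then supported on $\mc K_d=\mathrm{span}\{\ket{k,j}:k+j\le d\}$.

A \emph{test} consists of a state $\alpha$ with finite cutoff and $\bar r(\alpha)>0$, and a measurement of the output with finitely many outcomes $Y\in(0,\infty)$. We write $\E_x$ for expectations when $\mc L_x(\alpha)$ is measured. The first ingredient of the algorithm is that each particle yields evidence $D(p,q)$ against all means $x\ge q$.

\begin{proposition}\label{prop:test}
Let $0<p<q<1$ and $0<D'<D(p,q)$. There is a test with $\E_xY\le1$ for all $x\in[q,1]$ and $\E_p\log Y>D'\,\bar r(\alpha)$.
\end{proposition}

The second ingredient is that, with many arms, the oracle simulates all the loss channels together at a price of one call per particle.

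\begin{proposition}\label{prop:simulation}
For $d\ge1$, $R>0$ and $\eps\in(0,1)$ there is $N_0$ such that the following holds for $N\ge N_0$. Given $\pp\in[0,1]^N$ and states $\alpha_1,\dots,\alpha_N$ with cutoff $d$, there is a procedure that makes at most $\sum_i\bar r(\alpha_i)+\eps N$ oracle calls and outputs a state on $\mc K_d^{\otimes N}$. If the true reward vector $\qq$ satisfies $\|\qq-\pp\|_2\le R$, then for every $i$ the $i$-th marginal of this state is within trace distance $\eps$ of $\mc L_{q_i}(\alpha_i)$.
\end{proposition}

We encode the particles in permutation-symmetric words and decode with the Petz map. Bosonic limits of symmetric states are familiar from local asymptotic normality \cite{GutaKahn}, and were recently derived for the depolarizing channel in \cite{choir}. The Petz map is a near-optimal decoder \cite{BK}, and its marginals are again Petz maps. Lin and de Wolf \cite{LdW} used the corresponding facts about the pretty good measurement to read most bits of a random access code at once, and our decoding step follows the same idea.

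The algorithm of Theorem~\ref{th:upper} estimates the rewards at negligible cost and then verifies its guess. Cheap classical pulls confirm the mean of the best arm and the condition $\|\qq-\pp\|_2\le R$. Almost all calls go into simulated tests that rule out the other arms.

\section{Discussion}

We have determined the cost of best arm identification with a channel oracle in the limit of high confidence and many arms. The conclusion of \cite{BKS}, that superposition queries gain at most a constant factor, persists as $\delta\to0$ and for arbitrarily small means, as long as $p_*$ stays away from $1$. The factor is nevertheless substantial, and for small gaps it is $\pi^2$.

Two questions remain open. First, Theorem~\ref{th:lower} holds for all $N$ and $\delta$, but we have shown that its constant is attained only when $\delta\to0$ and then $N\to\infty$. We do not know the analogue of \eqref{eq:GK} for fixed $N$. Second, our upper bound counts queries only. It gives no useful estimate of $N_0$ or of the number of gates, and it would be interesting to know how much of the speedup simple measurements can achieve.

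\begin{thebibliography}{99}\small
\bibitem{ARS} M.~Agarwal, S.~Rao and F.~Song. Noisy quantum query complexity via fractional block sensitivity. arXiv:2610.00506, 2026.
\bibitem{choir} R.~G.~Ahmed, S.~Bhalerao, S.~Lee, F.~Leditzky, D.~Leung, L.~Schaeffer and G.~Smith. A depolarizing choir sings in Gaussian harmony. arXiv:2609.39747, 2026.
\bibitem{ABM} J.-Y.~Audibert, S.~Bubeck and R.~Munos. Best arm identification in multi-armed bandits. COLT, 2010.
\bibitem{BK} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. J.\ Math.\ Phys.\ 43, 2002.
\bibitem{BKS} S.~Buchholz, J.~M.~K\"ubler and B.~Sch\"olkopf. Multi-armed bandits and quantum channel oracles. Quantum, 2025. arXiv:2301.08544.
\bibitem{EMM} E.~Even-Dar, S.~Mannor and Y.~Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.
\bibitem{GK} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
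\bibitem{grover} L.~K.~Grover. A fast quantum mechanical algorithm for database search. STOC, 1996.
\bibitem{GutaKahn} M.~Gu\c{t}\u{a} and J.~Kahn. Local asymptotic normality for qubit states. Phys.\ Rev.\ A 73, 2006.
\bibitem{HH} W.~L.~Harkness and M.~L.~Harkness. Generalized hyperbolic secant distributions. J.\ Amer.\ Statist.\ Assoc.\ 63, 1968.
\bibitem{LdW} H.-H.~Lin and R.~de~Wolf. Getting almost all the bits from a quantum random access code. arXiv:2506.01903, 2025.
\bibitem{LLL} M.~Liu, Z.~Li and J.~C.~S.~Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319, 2026.
\bibitem{MdW} N.~S.~Mande and R.~de~Wolf. Tight bounds for quantum phase estimation and related problems. ESA, 2023.
\bibitem{MT} S.~Mannor and J.~N.~Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. J.\ Mach.\ Learn.\ Res.\ 5, 2004.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
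\bibitem{RS} O.~Regev and L.~Schiff. Impossibility of a quantum speed-up with a faulty oracle. ICALP, 2008.
\bibitem{rosmanis} A.~Rosmanis. Quantum search with noisy oracle. arXiv:2309.14944, 2023.
\bibitem{SJR} M.~Simchowitz, K.~Jamieson and B.~Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
\bibitem{uhlmann} A.~Uhlmann. Relative entropy and the Wigner--Yanase--Dyson--Lieb concavity in an interpolation theory. Commun.\ Math.\ Phys.\ 54, 1977.
\bibitem{WYLC} D.~Wang, X.~You, T.~Li and A.~M.~Childs. Quantum exploration algorithms for multi-armed bandits. AAAI, 2021.
\end{thebibliography}

\appendix

\section{Overview of the Appendix}

Appendix~\ref{app:aux} collects standard facts and the properties of $D$. Appendix~\ref{app:fidelity} proves Proposition~\ref{prop:fidelity} and so completes the lower bounds. Appendices~\ref{app:test} and~\ref{app:simulation} prove Propositions~\ref{prop:test} and~\ref{prop:simulation}, and can be read independently of each other. Appendix~\ref{app:upper} derives Theorem~\ref{th:upper} and Proposition~\ref{prop:finite}.

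\section{Standard Facts and an Auxiliary Lemma}\label{app:aux}

\paragraph{Cauchy integrals.}
Let $\mathbb H=\{\zeta:\Re\zeta>0\}$. Let $h$ be a real function that is Lipschitz on $[-a,a]$ and zero elsewhere. Then
\[
\mc C[h](\zeta)=\frac1\pi\int_{-a}^a\frac{h(t)}{\zeta-\ii t}\,dt
\]
is holomorphic off the segment $[-\ii a,\ii a]$, and purely imaginary at $\ii t$ for $|t|>a$. On $\mathbb H$ its real part is the Poisson integral $P[h](\zeta)$, that is, the average of $h$ under the probability density $\Re\zeta/(\pi|\zeta-\ii t|^2)$ on $\R$. The restriction to $\mathbb H$ extends continuously to $\overline{\mathbb H}\setminus\{\pm\ii a\}$, with real part $h(t)$ at $\ii t$ and at most logarithmic growth at $\pm\ii a$.

\paragraph{The two-constants theorem \cite{ransford}.}
Let $f$ be holomorphic on $\mathbb H$ with $|f|\le1$. Suppose $f$ extends continuously to $\{\ii t:|t|>a\}$ and $|f|\le\beta$ there. Then
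\begin{equation}\label{eq:twoconst}
|f(\xi)|\le\beta^{\frac2\pi\arctan(\xi/a)}\qquad\text{for }\xi>0 .
\end{equation}

\paragraph{Monotonicity \cite{uhlmann}.}
For a state $\sigma$ let $\langle A,B\rangle_\sigma=\tr(A^\dagger\sigma^{1/2}B\sigma^{1/2})$, with seminorm $\|\cdot\|_\sigma$. Every channel $\mc M$ satisfies
\begin{equation}\label{eq:mono}
\|\mc M^\dagger(B)\|_\sigma\le\|B\|_{\mc M(\sigma)} .
\end{equation}

\begin{lemma}\label{le:D}
For $0<p<q<1$ and $\gamma=\logit q-\logit p$,
\[
D(p,q)=\frac{L(\gamma)}{\sinh^2(\gamma/2)}\cdot\frac{(q-p)^2}{q(1-q)} .
\]
The first factor is at most $2\pi$. It tends to $2\pi$ as $\gamma\to\infty$ and to $\pi^2/2$ as $\gamma\to0$. In particular $D(p,q)\to D(0,q)$ as $p\to0$, and \eqref{eq:Dprop} holds.
\end{lemma}

\begin{proof}
The formula follows from
\begin{equation}\label{eq:sinh}
4p(1-p)\sinh^2(\gamma/2)=p(1-p)(e^\gamma+e^{-\gamma}-2)=\frac{(q-p)^2}{q(1-q)} .
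\end{equation}
Since $\arctan a+\arctan(1/a)=\pi/2$, differentiation shows that $G(a)=\log a+G(1/a)$. Let $a=G^{-1}(\gamma)$. As $\gamma\to\infty$ we have $a\sim e^\gamma$ and $I(a)\sim\pi a/2$. As $\gamma\to0$ we have $a\sim\pi\gamma/2$ and $I(a)\sim a^2/2$. This gives both limits. The limit in \eqref{eq:Dprop} follows because $\kl(p,q)\sim(q-p)^2/(2q(1-q))$.

For the upper bound, note that $L'(\gamma)=I'(a)/G'(a)=\pi a/2$, while $2\pi\sinh^2(\gamma/2)$ has derivative $\pi\sinh\gamma$. It thus suffices to show $a\le2\sinh G(a)$. For $a\le1$, the bound $\arctan t\ge\pi t/4$ on $[0,1]$ gives $G(a)\ge a/2$, which is enough. For $a>1$ put $b=1/a$. Then $G(a)\ge\log a+b/2$, so it is enough that $ae^{b/2}-be^{-b/2}\ge a$, or equivalently $e^b-e^{b/2}\ge b^2$. Indeed,
\[
e^b-e^{b/2}\ge\frac b2+\frac{3b^2}8+\frac{b^3}8=b^2+\frac{b(1-b)(4-b)}8\ge b^2 .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:fidelity}}\label{app:fidelity}

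The weight $W$ is continuous in $p$, and $F(\rho(p),\rho(x))$ is uniformly continuous on $[0,1]^2$. We may therefore assume $p>0$. Let $\gamma=\logit q-\logit p$.

\paragraph{A general bound.}
Let $y$ be an odd Lipschitz function on $[-a,a]$, extended by zero, such that
\begin{equation}\label{eq:profile}
0<y(t)\le\arctan t\quad(0<t<a),\qquad\quad\frac2\pi\int_0^a\frac{y(t)}t\,dt=\gamma .
\end{equation}
Define
\begin{align}
w(\zeta)&=-\ii\,\mc C[y](\zeta)=\frac2\pi\int_0^a\frac{t\,y(t)}{\zeta^2+t^2}\,dt,\label{eq:w}\\
v(\zeta)&=\mc C[\log\sec y](\zeta)=\frac2\pi\int_0^a\frac{\zeta\,\log\sec y(t)}{\zeta^2+t^2}\,dt,\notag
\end{align}
and $\theta(\zeta)=\logit q-w(\zeta)$. For $|t|>a$ the number $w(\ii t)$ is real and negative. Hence $\theta(\ii t)=\logit x_t$ for some $x_t\in(q,1)$. We claim that
\begin{equation}\label{eq:general}
F_*:=\sup_{|t|>a}F(\rho(p),\rho(x_t))\ \ge\ \exp\big(-4p(1-p)\,W\,I(a)\big).
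\end{equation}

On $\mathbb H$ we have $\Im\theta=P[y]$, so $|\Im\theta|<\pi/2$. The functions
\[
m(\zeta)=-\tanh\frac{\theta(\zeta)}2,\qquad u(\zeta)=\frac{e^{-v(\zeta)/2}}{\cosh(\theta(\zeta)/2)},\qquad
f(\zeta)=\big\langle\Psi(m_p,u_p),\Psi(m(\zeta),u(\zeta))\big\rangle
\]
are therefore holomorphic on $\mathbb H$. They extend continuously to $\{\ii t:|t|>a\}$. Since $\log\sec$ is convex, Jensen's inequality gives $\log\sec(\Im\theta)\le P[\log\sec y]=\Re v$. Thus
\[
e^{-\Re v}\le\cos(\Im\theta)=|\cosh(\theta/2)|^2-|\sinh(\theta/2)|^2 .
\]
This says $|m|^2+|u|^2\le1$, so $|f|\le1$ on $\mathbb H$.

For real $\theta=\logit x$ we have $-\tanh(\theta/2)=m_x$ and $1/\cosh(\theta/2)=u_x$. For $|t|>a$ the number $v(\ii t)$ is imaginary, so \eqref{eq:uhlmann} gives $|f(\ii t)|\le\sqrt{F_*}$. By \eqref{eq:twoconst},
\begin{equation}\label{eq:fupper}
|f(\xi)|\le F_*^{\frac1\pi\arctan(\xi/a)}\qquad\text{for }\xi>0 .
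\end{equation}

We now expand $f(\xi)$ as $\xi\downarrow0$. By \eqref{eq:profile},
\[
0\le\theta(\xi)-\logit p=\frac2\pi\int_0^a\frac{y(t)}t\,\frac{\xi^2}{\xi^2+t^2}\,dt\le\xi .
\]
Since $\log\sec\arctan t=\frac12\log(1+t^2)$, we also have
\[
0\le v(\xi)\le\frac\xi\pi\int_0^a\frac{\log(1+t^2)}{t^2}\,dt=\frac\xi\pi\Big(2\arctan a-\frac{\log(1+a^2)}a\Big)=\frac{2I(a)}{\pi a}\,\xi .
\]
Write $\theta(\xi)=\logit x$. The unit vectors $(m_p,u_p)$ and $(m_x,u_x)$ are at distance $O(\xi)$, so their inner product is $1-O(\xi^2)$. Consequently
\[
1-m_pm(\xi)-u_pu(\xi)=u_pu_x\big(1-e^{-v(\xi)/2}\big)+O(\xi^2)=\tfrac12u_p^2\,v(\xi)+O(\xi^2).
\]
The sum in \eqref{eq:identity} tends to $W$ as $\xi\downarrow0$. It follows that
\[
|f(\xi)|\ge1-\frac{u_p^2\,W\,I(a)}{\pi a}\,\xi-o(\xi).
\]
In particular $F_*>0$, and \eqref{eq:fupper} reads $|f(\xi)|\le1+\frac{\log F_*}{\pi a}\xi+o(\xi)$. Comparing the two bounds proves \eqref{eq:general}.

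\paragraph{Proof of \eqref{eq:fida}.}
Take $a=G^{-1}(\gamma)$ and $y(t)=\arctan t$. Then $4p(1-p)I(a)=D(p,q)$.

\paragraph{Proof of \eqref{eq:fidb}.}
Take $y(t)=(1-t^2/a^2)\arctan t$. The integral condition in \eqref{eq:profile} becomes
\[
G(a)-r=\gamma,\qquad\text{where } r=\frac2{\pi a^2}\int_0^at\arctan t\,dt\le\frac12 .
\]
Chebyshev's integral inequality, applied to the increasing function $t^2$ and the decreasing function $\arctan(t)/t$, gives $r\le G(a)/3$. By continuity a suitable $a$ exists, and then $r\le\gamma/2$.

For $|t|>a$ we have $-w(\ii t)\le\frac2\pi\int_0^a\frac{s\,y(s)}{a^2-s^2}\,ds=r\le\frac12$. Hence $1-x_t\ge e^{-1/2}(1-q)$, which implies $x_t\le(1+q)/2$. By Lemma~\ref{le:D}, $I(a)=L(\gamma+r)\le2\pi\sinh^2\frac{\gamma+r}2$. Using $\gamma/2\ge r$ and $r\le1/2$,
\[
\frac{\sinh\frac{\gamma+r}2}{\sinh\frac\gamma2}\le\cosh\frac r2+\coth r\,\sinh\frac r2=2\cosh\frac r2-\frac1{2\cosh\frac r2}<1.58 .
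\]
Since $2\pi\cdot1.58^2<16$, the claim follows from \eqref{eq:general} and \eqref{eq:sinh}.\qed

\section{Optimal Tests for the Loss Channel}\label{app:test}

The following lemma constructs a measurement from the function $w$ that appeared in the lower bound. Its phase is that of an outer function, known in signal processing as a minimum-phase filter.

\begin{lemma}\label{le:onesided}
Let $0<\gamma<\gamma'$ and $\eps\in(0,1)$. There is $\nu_0$ such that the following holds for all integers $\nu\ge\nu_0$. If vectors $(\chi_\theta)_{\theta\in\R}$ satisfy $\langle\chi_\theta,\chi_{\theta'}\rangle=\cosh(\frac{\theta-\theta'}2)^{-\nu}$, then there is a unit vector $\phi$ with
\[
|\langle\phi,\chi_0\rangle|^2\ge1-\eps,\qquad|\langle\phi,\chi_\theta\rangle|^2\le e^{-\nu L(\gamma)}\quad\text{for all }\theta\ge\gamma' .
\]
\end{lemma}

\begin{proof}
\emph{A model for the vectors.} The function $\cosh^{-\nu}$ is the characteristic function of a probability density proportional to $|\Gamma(\frac{\nu+\ii\xi}2)|^2$ \cite{HH}. By the product formula for $\Gamma$, this density is proportional to $\prod_{l\ge0}(1+\xi^2/(\nu+2l)^2)^{-1}$. Differentiation in $\xi$ shows that $\frac12\int_\nu^\infty\log(1+\xi^2/s^2)\,ds=\nu I(|\xi|/\nu)$. Comparing the sum with the integral gives
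\[
0\le\sum_{l\ge0}\log\Big(1+\frac{\xi^2}{(\nu+2l)^2}\Big)-\nu I(|\xi|/\nu)\le\log\Big(1+\frac{\xi^2}{\nu^2}\Big).
\]
So the density of $z=\xi/\sqrt\nu$ has the form
\[
g_\nu(z)=c_\nu\,\kappa_\nu(z)^2\,e^{-\nu I(|z|/\sqrt\nu)},\qquad(1+z^2/\nu)^{-1/2}\le\kappa_\nu(z)\le1 .
\]
The exponent $\nu I(|z|/\sqrt\nu)$ tends to $z^2/2$, and it is at least $I(|z|)$ because $I(t)/t^2$ decreases. By dominated convergence, $c_\nu\to(2\pi)^{-1/2}$ and $\sqrt{g_\nu}\to\sqrt g$ in $L^2(\R)$, where $g$ is the standard normal density.

The functions $\sqrt{g_\nu(z)}\,e^{-\ii\sqrt\nu\theta z/2}$ have the prescribed inner products. They span a dense subspace of $L^2(\R)$ because $g_\nu>0$. Up to an isometry we may thus assume that they are the $\chi_\theta$.

\emph{The phase.} Let $a=G^{-1}(\gamma)$, let $w$ be given by \eqref{eq:w} with $y=\arctan$ on $[-a,a]$, and put $\Phi(\zeta)=\int_0^\zeta w$. The function $w$ has only logarithmic singularities and is $O(|\zeta|^{-2})$ at infinity. So $\Phi$ is holomorphic on $\mathbb H$, and bounded and continuous on $\overline{\mathbb H}$. From $\Im w(\ii t)=-y(t)$ we get
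\begin{equation}\label{eq:RePhi}
\Re\Phi(\ii t)=I(\min(|t|,a)).
\end{equation}
Near $0$ the function $w+\operatorname{artanh}$ is real on the imaginary axis. By Schwarz reflection, $w$ extends holomorphically to a neighbourhood of $0$. Its Taylor coefficients are real because it is real on the positive axis, and $w(0)=\gamma$. Therefore
\begin{equation}\label{eq:ImPhi}
\Im\Phi(\ii t)=\gamma t+O(|t|^3)\qquad\text{as }t\to0 .
\end{equation}

\emph{The test vector.} Choose $A>0$ and a smooth function $\hat b$ supported in $[-A,A]$ such that, with
\[
B(\zeta)=\int\hat b(s)e^{s\zeta}\,ds,\qquad b(z)=B(\ii z),
\]
we have $\|b\|_2=1$ and $|\int b\sqrt g\,|^2>1-\eps$. This is possible by Plancherel's theorem. Integration by parts gives $|B(\zeta)|\le Ce^{A\Re\zeta}/(1+|\zeta|^2)$ on $\overline{\mathbb H}$. Define $\phi_\nu$ by
\[
\overline{\phi_\nu(z)}=\mathbf 1_{|z|\le a\sqrt\nu}\ \frac{b(z)}{\kappa_\nu(z)}\,\exp\Big(-\frac{\ii\nu}2\Big[\Im\Phi\Big(\frac{\ii z}{\sqrt\nu}\Big)-\frac{\gamma z}{\sqrt\nu}\Big]\Big).
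\]
This function is dominated by $\sqrt{1+a^2}\,|b|$, and by \eqref{eq:ImPhi} it converges pointwise to $b$. Hence $\|\phi_\nu\|\to1$ and $\langle\phi_\nu,\chi_0\rangle\to\int b\sqrt g$.

For $\theta\ge\gamma'$, equation \eqref{eq:RePhi} gives
\[
\langle\phi_\nu,\chi_\theta\rangle=\sqrt{c_\nu}\int_{|z|\le a\sqrt\nu}h(\ii z)\,dz,\qquad
h(\zeta)=B(\zeta)\exp\Big(-\frac\nu2\Phi\Big(\frac\zeta{\sqrt\nu}\Big)-\frac{\sqrt\nu}2(\theta-\gamma)\zeta\Big).
\]
Once $\sqrt\nu(\gamma'-\gamma)\ge2A$, we have $h(\zeta)=O(|\zeta|^{-2})$ on $\overline{\mathbb H}$. Cauchy's theorem then gives $\int_\R h(\ii z)\,dz=0$. We may therefore integrate over $|z|>a\sqrt\nu$ instead, where $|h(\ii z)|=|b(z)|e^{-\nu I(a)/2}$. This yields
\[
|\langle\phi_\nu,\chi_\theta\rangle|\le e^{-\nu L(\gamma)/2}\,\sqrt{c_\nu}\int_{|z|>a\sqrt\nu}|b(z)|\,dz .
\]
The last integral does not depend on $\theta$ and tends to zero. So $\phi=\phi_\nu/\|\phi_\nu\|$ has both properties for large $\nu$.
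\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Choose $0<\gamma<\gamma'<\logit q-\logit p$ and $\eps>0$ such that $(1-\eps)u_p^2L(\gamma)>D'$. Let $\nu_0$ be given by Lemma~\ref{le:onesided}.

For $0<\lambda<1$ let $\alpha$ be the pure state $\sqrt{1-\lambda^2}\sum_r\lambda^r\ket r$, for which $\bar r(\alpha)=\lambda^2/(1-\lambda^2)$. Define the increasing function $\theta_\lambda:[0,1]\to\R$ by $\lambda m_x=-\tanh(\theta_\lambda(x)/2)$. By \eqref{eq:loss}, conditionally on the value $k$ the second register of $\mc L_x(\alpha)$ is in the pure state $\chi^k_{\theta_\lambda(x)}$, where
\[
\chi^k_\theta=\cosh(\theta/2)^{-(k+1)}\sum_{j\ge0}\binom{j+k}k^{1/2}\big(-\tanh(\theta/2)\big)^j\ket j .
\]
The negative binomial series gives $\langle\chi^k_\theta,\chi^k_{\theta'}\rangle=\cosh(\frac{\theta-\theta'}2)^{-(k+1)}$.

As $\lambda\to1$ we have $\theta_\lambda\to\logit$ on $(0,1)$. So for $\lambda$ close to $1$, $\theta_\lambda(x)-\theta_\lambda(p)\ge\gamma'$ for all $x\ge q$. For $k\ge\nu_0$ let $\phi_k$ be the vector that Lemma~\ref{le:onesided} provides for the family $\theta\mapsto\chi^k_{\theta_\lambda(p)+\theta}$. For an integer $k_1$ we measure the observable
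\[
Y=\frac13\Big(\id+\sum_{k=\nu_0}^{k_1}e^{kL(\gamma)}\,\ket k\bra k\otimes\ket{\phi_k}\bra{\phi_k}\Big),
\]
which has finitely many eigenvalues, all positive. For $x\ge q$ the lemma gives $\E_xY\le2/3$.

Under $p$ the mean of $k$ is $u_p^2\,\bar r(\alpha)$. If $k_1$ is large enough in terms of $\lambda$, then
\[
\E_p\log Y\ge-\log3+(1-\eps)L(\gamma)\big(u_p^2\,\bar r(\alpha)-\nu_0-1\big).
\]
Here $\nu_0$ does not depend on $\lambda$, and $\bar r(\alpha)\to\infty$ as $\lambda\to1$. So we can fix $\lambda$ and $k_1$ such that $\E_p\log Y>D'\bar r(\alpha)$.

Finally, truncate $\alpha$ to $r\le d$ and normalize it. This does not increase $\bar r(\alpha)$. As $d\to\infty$, it changes $\mc L_x(\alpha)$ by $o(1)$ in trace norm, uniformly in $x$. Since $Y$ and $\log Y$ are bounded, both required inequalities hold for large $d$.
\end{proof}

\section{Proof of Proposition~\ref{prop:simulation}}\label{app:simulation}

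In this appendix $o(1)$ refers to $N\to\infty$ with $d,R,\eps$ fixed, uniformly in all other data. Put
\[
n=\Big\lfloor\sum_i\bar r(\alpha_i)+\eps N\Big\rfloor,\qquad\kappa=\frac\eps{2d}.
\]
To obtain states of full rank we add a little noise. Each arm is independently declared a \emph{dummy} with probability $\kappa$. A dummy arm receives the input $\id/(d+1)$ in place of $\alpha_i$, and the algorithm simulates its rewards with mean $1/4$. The set of dummies is forgotten before decoding. Define
\[
\omega_i(x)=(1-\kappa)\mc L_x(\alpha_i)+\kappa\,\mc L_{1/4}\big(\id/(d+1)\big),\qquad\sigma_i=\omega_i(p_i).
\]
These states on $\mc K_d$ are block diagonal in $k$. By \eqref{eq:loss},
\begin{equation}\label{eq:fullrank}
\sigma_i\ge\frac{\kappa\,4^{-d}}{d+1}\,\id .
\end{equation}
Moreover, the entries of $\omega_i(x)$ are polynomials in $x$ whose degrees and coefficients are bounded in terms of $d$.

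\paragraph{Encoding.}
Fix the set of dummies, and let $x_i=1/4$ for dummies and $x_i=q_i$ otherwise. Consider a register with \emph{letters} $0,1,\dots,N$. Controlled on the letter $l$, prepare the query register in $\ket l\ket-$ if $l$ is a non-dummy arm, and in $\ket1\ket+$ otherwise. Call the oracle and undo the preparation. Then give each dummy letter an independent random sign, negative with probability $1/4$.

In total, every letter $i\ge1$ receives an independent sign of mean $m_{x_i}$. The resulting channel has the Kraus operators
\[
Q_0=\ket0\bra0+\sum_{i\geq1}m_{x_i}\ket i\bra i,\qquad Q_i=u_{x_i}\ket i\bra i\quad(1\le i\le N).
\]

A word of length $n$ has \emph{type} $r\in\mathbb N_0^N$ if each letter $i\ge1$ occurs $r_i$ times. With $|r|=\sum_ir_i$, there are $M(n,r)=n!/((n-|r|)!\prod_ir_i!)$ such words. Let $\ket{\Sigma^n_r}$ be their normalized uniform superposition. The procedure prepares the product of the $N$ inputs and measures whether $|r|\le n$. If not, it produces a flag state $\perp$. Otherwise it applies the isometry $\ket r\mapsto\ket{\Sigma^n_r}$, and then the above channel at each of the $n$ positions. This takes $n$ calls.

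For a word $e$ of type $k$ and for $j$ with $|k|+|j|\le n$, define $\ket{e;j}$ as follows. Each position $t$ with $e_t\ne0$ carries the letter $e_t$, and the other positions carry $\ket{\Sigma_j^{n-|k|}}$. The identity $M(n,k)M(n-|k|,r-k)=M(n,r)\prod_i\binom{r_i}{k_i}$ gives
\begin{equation}\label{eq:kraus}
Q_{e_1}\otimes\dots\otimes Q_{e_n}\ket{\Sigma_r^n}=M(n,k)^{-1/2}\prod_i\binom{r_i}{k_i}^{1/2}m_{x_i}^{\,r_i-k_i}u_{x_i}^{\,k_i}\ \ket{e;r-k}
\end{equation}
if $k\le r$, and the left side vanishes otherwise.

Let $\mc N$ be the following channel on $\mc K_d^{\otimes N}$, which depends neither on the rewards nor on the dummies. It measures $k$, and measures whether $|k|+|j|\le n$. If not, it outputs $\perp$. Otherwise it draws a uniformly random word $e$ of type $k$, applies the isometry $\ket j\mapsto\ket{e;j}$, and forgets $k$ and $e$. Comparing \eqref{eq:kraus} with \eqref{eq:loss} and averaging over the dummies shows that the state after the calls is exactly
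\begin{equation}\label{eq:physical}
\mc N\Big(\bigotimes_i\omega_i(q_i)\Big).
\end{equation}

\paragraph{Decoding one arm.}
Let $\sigma_{-i}=\bigotimes_{l\ne i}\sigma_l$ and $\mc N_i(X)=\mc N(X\otimes\sigma_{-i})$. Let $\mc Z$ be the channel on $\mc K_d$ that dephases $k$. We claim that there is a channel $\mc D_i$ with
\begin{equation}\label{eq:local}
\mc D_i\circ\mc N_i=\mc Z+o(1).
\end{equation}

At each position the decoder measures the letter, without distinguishing $0$ from $i$. This reveals $r_l=k_l+j_l$ for all $l\neq i$, so we may regard $k_l$ and $j_l$ as having been measured in $\sigma_l$ beforehand. The $r_l$ are independent, lie in $[0,d]$, and have means at most $\bar r(\alpha_l)+\eps/4$. By Chebyshev's inequality, the number $n'=n-\sum_{l\ne i}r_l$ is at least $\eps N/2\ge2d$ with probability $1-o(1)$. We only need to treat this event, on which $\perp$ does not occur.

Regard the $n'$ positions with letters in $\{0,i\}$ as qubits, and label their basis states by subsets. In $\ket{e;j}$, all placements of the other letters have the same amplitude, and this amplitude does not depend on $j_i$. From now on write $k,j$ for $k_i,j_i$. Conditionally on $k$, on $e$ and on the outcome, the state of arm $i$ has thus undergone the isometry
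\[
\ket j\mapsto\ket{S;j}=\frac{J_+^j\ket S}{\sqrt{j!\,(n'-k)_j}}
\]
for some set $S$ of size $k$, whose law does not depend on the state of the $j$ register. Here $J_+=\sum_t(\ket1\bra0)_t$, and $(x)_j=x(x-1)\cdots(x-j+1)$. The decoder does not know $S$.

Let $J_-=J_+^\dagger$, and let $\mc H_k$ be the kernel of $J_-$ in the subspace of Hamming weight $k$. By the representation theory of $\mathfrak{su}(2)$, the map
\[
U:\ \ket{k,j}\otimes h\mapsto\frac{J_+^jh}{\sqrt{j!\,(n'-2k)_j}},\qquad h\in\mc H_k,\quad k+j\le d,
\]
is a unitary from $\bigoplus_k(\mathrm{span}\{\ket{k,j}\}_j\otimes\mc H_k)$ onto the subspace of weight at most $d$. On $J_+^l\mc H_{k-l}$ the operator $J_+J_-$ has the eigenvalue $l(n'-2k+l+1)$, which is at least $n'-2k+2$ for $l\ge1$. Since $\|J_-\ket S\|^2=k$, the projection $h_S$ of $\ket S$ onto $\mc H_k$ satisfies $\|h_S\|^2\ge1-k/(n'-2k+2)$. Hence
\[
\bra{S;j}\,U\Big(\ket{k,j}\otimes\frac{h_S}{\|h_S\|}\Big)=\|h_S\|\sqrt{\frac{(n'-2k)_j}{(n'-k)_j}}=1-o(1).
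\]
The vector $h_S$ does not depend on $j$. So applying $U^\dagger$, measuring $k$ and discarding $\mc H_k$ proves \eqref{eq:local}.

\paragraph{Decoding all arms at once.}
The decoders $\mc D_i$ cannot be run together, and we use them only in the analysis. Let $\sigma=\bigotimes_i\sigma_i$ and $\bar\sigma=\mc N(\sigma)=\mc N_i(\sigma_i)$. Since $\sigma$ has full rank, every output of $\mc N$ lives on the support of $\bar\sigma$, and we restrict to that space. The procedure ends by applying to \eqref{eq:physical} the Petz channel
\[
\mc R(X)=\sigma^{1/2}\,\mc N^\dagger\big(\bar\sigma^{-1/2}X\bar\sigma^{-1/2}\big)\,\sigma^{1/2}.
\]

Fix $i$ and a rank-one projection $A$ on $\mc K_d$ that lies in a single $k$-block. Put
\[
B=\mc D_i^\dagger(A),\qquad C=\mc R^\dagger(A\otimes\id)=\bar\sigma^{-1/2}\,\mc N_i\big(\sigma_i^{1/2}A\sigma_i^{1/2}\big)\,\bar\sigma^{-1/2}.
\]
For every $X$ we have $\langle C,X\rangle_{\bar\sigma}=\langle A,\mc N_i^\dagger(X)\rangle_{\sigma_i}$. Taking $X=C$ and using \eqref{eq:mono} gives $\|C\|_{\bar\sigma}\le\|A\|_{\sigma_i}$. By \eqref{eq:local} and \eqref{eq:mono},
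\[
\mc N_i^\dagger(B)=A+o(1),\qquad\|B\|_{\bar\sigma}\le\|A\|_{\mc D_i(\bar\sigma)}=\|A\|_{\sigma_i}+o(1).
\]
It follows that
\[
\|C-B\|_{\bar\sigma}^2\le2\|A\|_{\sigma_i}^2-2\Re\langle A,\mc N_i^\dagger(B)\rangle_{\sigma_i}+o(1)=o(1).
\]
Applying \eqref{eq:mono} once more, and then \eqref{eq:fullrank}, we find $\mc N_i^\dagger(C)=A+o(1)$ in operator norm.

Now feed $A\otimes\omega$ into $\mc R\circ\mc N$, where $\omega$ is any state of the other arms. The probability that the $i$-th output is found outside the range of $A$ equals $\tr(E\omega)$, for an operator $0\le E\le\id$ that does not depend on $\omega$. We have shown that
\[
\tr(E\sigma_{-i})=1-\tr\big(A\,\mc N_i^\dagger(C)\big)=o(1).
\]

\paragraph{Changing the rewards.}
Take $\omega=\bigotimes_{l\ne i}\omega_l(q_l)$. By \eqref{eq:fullrank} and the polynomial dependence on the mean, there is $c=c(d,\eps)$ with
\[
\tr\big(\omega_l(q_l)^2\sigma_l^{-1}\big)=1+\tr\big((\omega_l(q_l)-\sigma_l)^2\sigma_l^{-1}\big)\le1+c\,(q_l-p_l)^2 .
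\]
Cauchy--Schwarz and $\|\qq-\pp\|_2\le R$ give
\[
\big(\tr E\omega\big)^2\le\tr(E^2\sigma_{-i})\,\tr(\omega^2\sigma_{-i}^{-1})\le\tr(E\sigma_{-i})\,e^{cR^2}=o(1).
\]
So the $i$-th marginal of $\mc R\circ\mc N(A\otimes\omega)$ is $A+o(1)$. The state $\omega_i(q_i)$ is a convex combination of such projections $A$. The $i$-th marginal of the output is therefore $\omega_i(q_i)+o(1)$. Its trace distance from $\mc L_{q_i}(\alpha_i)$ is at most $\kappa+o(1)$, which is below $\eps$ for large $N$.\qed

\section{Proofs of Theorem~\ref{th:upper} and Proposition~\ref{prop:finite}}\label{app:upper}

Put $\ell=\log(2/\delta)$. Both proofs use the following classical \emph{fallback}. Pull all arms in rounds, and stop after round $n$ if one empirical mean exceeds all others by more than $2\sqrt{\log(8Nn^2/\delta)/(2n)}$. Output that arm. By Hoeffding's inequality and a union bound, the fallback is $(\delta/2)$-correct. Hoeffding's inequality also shows that its expected cost is $O(\ell)$ at each fixed reward vector with a unique best arm.

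\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{A finite list of tests.} Let $\mc S=\{(p,q):\eta\le p\le q-\eta,\ q\le1-\eta\}$. For $(p,q)\in\mc S$ choose $q'\in(p,q)$ with $D(p,q')>D(p,q)/(1+\eps/4)$. Apply Proposition~\ref{prop:test} to $(p,q')$ with $D'=D(p,q)/(1+\eps/4)$. The strict inequalities $q'<q$ and $(1+\eps/4)\E_p\log Y>D(p,q)\bar r(\alpha)$ persist in a neighbourhood of $(p,q)$.

By compactness we obtain a finite list of tests and constants $\beta,g>0$ such that, for every $(p,q)\in\mc S$, some test in the list satisfies
\begin{equation}\label{eq:list}
\E_xY\le1\quad\text{for all }x\ge q-\beta,\qquad\quad
\E_p\log Y\ge\frac{D(p,q)\,\bar r(\alpha)}{1+\eps/4}\ge g .
\end{equation}
Let $d$ be a common cutoff, and let $\Lambda$ bound all values of $Y$ and $|\log Y|$. These constants depend only on $\eta$ and $\eps$. Let $0<\eps_1\le g/(10\Lambda)$ be a small number to be fixed below, and put $R=\sqrt{2/\eps_1}$. We use Proposition~\ref{prop:simulation} with the parameters $d,R,\eps_1$.

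\emph{Verifying a candidate.} Fix a candidate $\pp\in\mc P_{N,\eta}$ with best arm $i^*$. For $i\ne i^*$ let $(\alpha_i,Y_i)$ be the test for $(p_i,p_*)$, and put
\[
g_i=\E_{p_i}\log Y_i,\qquad n_i=\Big\lceil\frac{\ell}{g_i-5\Lambda\eps_1}\Big\rceil .
\]
The verifier accepts if the following three checks all pass.
\begin{enumerate}
\item Pull arm $i^*$ exactly $\lceil2\ell/\beta^2\rceil$ times. Check that its empirical mean is at least $p_*-\beta/2$.
\item Pull every arm $\lceil\eps_1\ell\rceil$ times. Check that the vector $\hat\qq$ of empirical means satisfies $\|\hat\qq-\pp\|_2\le R/2$.
\item Run the procedure of Proposition~\ref{prop:simulation} independently $\max_in_i$ times. Arm $i\ne i^*$ has input $\alpha_i$ in the first $n_i$ runs, and all other inputs are $\ket0$. Measure the outputs to obtain $Y_{i,1},\dots,Y_{i,n_i}$, and let $Z_{i,t}=\log Y_{i,t}-\Lambda\eps_1$. Check that $\sum_tZ_{i,t}\ge\ell$ for every $i\ne i^*$.
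\end{enumerate}

\emph{Soundness.} Let the true vector $\qq\in[0,1]^N$ have a best arm $i\ne i^*$. We show that the verifier accepts with probability at most $e^{-\ell}=\delta/2$.

If $q_{i^*}<p_*-\beta$, this follows from Hoeffding's inequality for check~1.

If $\|\qq-\pp\|_2>R$, let $\mathbf e$ be the unit vector in the direction of $\qq-\pp$. Passing check~2 forces $\langle\mathbf e,\qq-\hat\qq\rangle\ge R/2$. By Hoeffding's inequality this has probability at most $\exp(-\eps_1\ell R^2/2)=e^{-\ell}$.

In the remaining case $q_i\ge p_*-\beta$ and Proposition~\ref{prop:simulation} applies. By \eqref{eq:list}, $\E e^{Z_{i,t}}\le(1+\Lambda\eps_1)e^{-\Lambda\eps_1}\le1$. The runs are independent, so by Markov's inequality arm $i$ passes check~3 with probability at most $e^{-\ell}$.

\emph{Cost.} Since $g_i-5\Lambda\eps_1\ge g/2$, there are at most $\lceil2\ell/g\rceil$ runs. By \eqref{eq:list}, the number of calls divided by $\ell$ is, as $\ell\to\infty$, at most
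\[
\frac2{\beta^2}+\eps_1N+\frac{2\eps_1N}g+\frac{1+\eps/4}{1-5\Lambda\eps_1/g}\,H_Q(\pp)+o(1).
\]
By \eqref{eq:Dprop}, $H_Q(\pp)\ge(N-1)\eta(1-\eta)/(2\pi)$. We can therefore fix first $\eps_1$ and then $N_0$, depending only on $\eta$ and $\eps$, such that this expression is at most $(1+\eps/2)H_Q(\pp)+o(1)$. From now on $N\ge N_0$ is fixed.

\emph{Completeness.} Let $U_\pp$ be an open Euclidean ball around $\pp$ whose radius does not depend on $\ell$ and is less than $\min(R,\beta)/2$. Choose it so small that every $\qq\in U_\pp$ has best arm $i^*$ and satisfies
\[
\E_{q_i}\log Y_i\ge g_i-\Lambda\eps_1\quad(i\neq i^*),\qquad\quad(1+\eps/2)H_Q(\pp)\le(1+\eps)H_Q(\qq).
\]
For such $\qq$, Proposition~\ref{prop:simulation} gives $\E Z_{i,t}\ge g_i-4\Lambda\eps_1$. For each $i$ the $Z_{i,t}$ are bounded and independent. By Chebyshev's inequality and a union bound over the arms, all three checks pass with probability tending to $1$ as $\ell\to\infty$.

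\emph{The algorithm.} The set $\mc P_{N,\eta}$ is compact. Choose finitely many candidates $\pp$ whose balls $U_\pp$, shrunk to half their radii, cover it. The algorithm pulls every arm $\lceil\sqrt\ell\rceil$ times. It selects the candidate whose distance from the empirical means, divided by its radius, is smallest. It then runs the verifier of that candidate with new calls. It outputs $i^*(\pp)$ if the verifier accepts, and runs the fallback otherwise.

By soundness, the algorithm is $\delta$-correct on all of $[0,1]^N$. Now let the true vector be $\qq\in\mc P_{N,\eta}$. With probability tending to $1$, the selected candidate satisfies $\qq\in U_\pp$ and is accepted. Each of the finitely many verifiers, and the fallback, has expected cost $O(\ell)$. The complementary event thus contributes $o(\ell)$, and $\E_\qq\tau\le(1+\eps)H_Q(\qq)\,\ell+o(\ell)$. The lower bound $T_{\rm qu}\ge H_Q$ is Theorem~\ref{th:lower}(a).
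\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\alpha$ be the pure state $(\ket0+\ket1)/\sqrt2$. The block $k=0$ of $\mc L_x(\alpha)$ has rank one, with range spanned by $\ket{0,0}+m_x\ket{0,1}$. Measure the projection onto $m_q\ket{0,0}-\ket{0,1}$. It fires with probability $0$ if $x=q$, and with some probability $c>0$ if $x=p$.

Apply Proposition~\ref{prop:simulation} with all inputs equal to $\alpha$, with $R=1$, and with accuracy $\eps_1<c/4$. One run costs at most $N$ calls. Make $n=\lceil\eps\ell\rceil$ runs. Output arm $1$ if the projection of every other arm fires at least $cn/2$ times, and use the fallback otherwise.

Under $\pp^{i\to q}$ with $i\ne1$, arm $i$ fires that often with probability at most $2^n\eps_1^{cn/2}$. This is at most $e^{-\ell}$ if $\eps_1$ is small in terms of $c$ and $\eps$, so the algorithm is $\delta$-correct at all the required vectors. Under $\pp$ the fallback is used with probability tending to zero. Hence $\E_\pp\tau\le\eps N\ell+o(\ell)$.
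\end{proof}

\end{document}
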